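# BEKK-GARCH Has a Sharp Stationarity Criterion and Power-Law Tails via Random Sketching

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

BEKK is a standard multivariate GARCH model in which the whole conditional covariance matrix evolves. For univariate GARCH, the exact region of strict stationarity and the power-law tails of the returns are classical. For BEKK with a GARCH term, both questions have remained open, because a matrix square root makes the recursion nonlinear. We settle them for innovations that are Gaussian, Student-t, or more general Gaussian scale mixtures. Each return has the law of a noisy Gaussian sketch of the past returns. The sketch is linear in its input, and it keeps the initial volatility private even when its additive noise is removed. From these two facts we prove that a stationary solution exists if and only if a Lyapunov exponent is negative, with no condition on the coefficient matrices. We also determine which moments are finite, and prove exact power-law tails for almost every stationary first-order model.

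## 2 Introduction

GARCH models describe returns whose conditional variance depends on their own past. In one dimension, the variance follows a linear recursion with independent random coefficients. A strictly stationary solution exists exactly when the Lyapunov exponent of that recursion is negative (Nelson, 1990; Bougerol & Picard, 1992). The solution has power-law tails even for Gaussian innovations (Mikosch & Stărică, 2000; Basrak et al., 2002).

Engle & Kroner (1995) introduced BEKK as a multivariate version that keeps the conditional covariance $H_t$ positive definite. Its update contains the term $H_t^{1/2}\eta_t\eta_t^\top H_t^{1/2}$, which is not linear in $H_t$. The theory of random matrix products therefore does not apply directly. The general stationarity theorem for BEKK covers only the region of finite variance (Boussama et al., 2011). It excludes integrated models and gives no tail asymptotics. This leads to the following question:

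<p align="center"><i>When exactly is a BEKK-GARCH model stationary, and how heavy are its tails?</i></p>

Our starting point is an idea from private machine learning. Malekmohammadi & Farnadi (2024) recognize a Gaussian sketch inside an existing algorithm, LoRA. They bound what a sketch reveals about its input through the smallest eigenvalue of the input's Gram matrix. In that bound, additive noise serves only to raise this eigenvalue.

We find the same mechanism inside BEKK. The past returns are the input, and the intercept supplies the additive noise. During a large excursion the intercept is negligible, so the tails are governed by the noise-free sketch. Our contributions are the following:

- We represent BEKK as a sequence of sketches, and obtain a Lyapunov exponent $\gamma$ and moment exponents $\Lambda(s)$ (Lemmas 5.1 and 5.2).
- We prove that a stationary solution exists if and only if $\gamma<0$, which includes non-existence at $\gamma=0$. The solution is unique in law and geometrically $\beta$-mixing, and $\Lambda$ determines its finite moments (Theorem 6.2).
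- We prove that the noise-free sketches keep the initial volatility private (Lemma 7.3). This yields multivariate regular variation under a rank condition that holds for almost all coefficients (Theorem 7.4).

## 3 Related Work

Engle & Kroner (1995) characterized covariance stationarity by a spectral radius condition. Under that condition, Boussama et al. (2011) proved strict stationarity and geometric mixing. Their class of innovation laws is broader in shape than ours, but requires finite variance. Sharp criteria and tail results are known for constant-correlation models, whose volatilities do follow a linear recursion (Stărică, 1999; Francq & Zakoïan, 2012).

The closest works are Pedersen & Wintenberger (2018) and Matsui & Pedersen (2022). They write the Gaussian BEKK-ARCH model, which has no lagged covariance term, as a finite-dimensional autoregression with random coefficients. From this they derive stationarity conditions and tails. Ling (2007) used the same device for scalar models. Our representation extends theirs. With a GARCH term it has infinitely many lags, so the finite-dimensional theorems they use no longer apply. We know of no necessary and sufficient condition, and no tail theorem, for general coefficients in this case.

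The privacy of Gaussian sketches goes back to Blocki et al. (2012). Lev et al. (2025) gave a Rényi analysis, and Malekmohammadi & Farnadi (2024) allowed general changes of the sketched matrix. Hu et al. (2026) showed that the merged LoRA update, which uses its sketching matrix twice, is not private. Each of our sketching vectors is used once, and we prove the bounds we need.

Several other tools are borrowed. Reading stability from the intercept-free recursion follows Cline (2007). Feeding the same observations to two recursions appears in Douc et al. (2013) and Doukhan & Neumann (2019). The passage from summability to exponential decay adapts Datko (1970). The renewal argument follows the pattern of Kesten (1973), Goldie (1991) and Guivarc'h & Le Page (2016), with a Choquet–Deny step as in Feller (1971, Chapter XI).

## 4 Preliminaries

**Basic Notation.** For a positive semidefinite $d\times d$ matrix $M$, we write $|M|=\operatorname{tr}M$. The symbol $\|\cdot\|$ denotes Euclidean, Hilbert or operator norms, $\|\cdot\|_F$ the Frobenius norm, and $\rho$ the spectral radius. Positive constants $c$ may change from line to line. They may depend on the model and on fixed exponents, but not on time or the starting matrix. We write $x\asymp y$ if $c^{-1}y\le x\le cy$.

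**The BEKK model.** Let $C\succ0$. Let $\mathcal A(M)=\sum_kA_kMA_k^\top$ and $\mathcal B(M)=\sum_lB_lMB_l^\top$ be finite sums, viewed as maps on symmetric matrices. The model is

$$X_t=H_t^{1/2}\eta_t,\qquad H_{t+1}=C+\mathcal A(X_tX_t^\top)+\mathcal B(H_t).\tag{1}$$

Models with more lags reduce to (1) (Appendix B). The *free chain* $H_t^\circ$ is (1) with $C=0$, and $P_\circ$ is its transition operator. It commutes with multiplication by positive scalars. For either chain, $\mathbb P_M$ and $\mathbb E_M$ indicate a start at $M$. Both chains satisfy, with their respective intercepts,

$$|H_{t+1}|\le |C|+c(1+\|\eta_t\|^2)|H_t|.\tag{2}$$

A *stationary solution* is a strictly stationary two-sided solution of (1) in which $\eta_t$ is independent of $(H_u,X_{u-1})_{u\le t}$. These solutions correspond to the invariant probability laws $\mu$ of the Markov chain $H_t$.

**Innovations.** The innovations are i.i.d., with $\eta_t=\xi_tg_t$, where $g_t\sim\mathcal N(0,I)$ and $\xi_t>0$ are independent. We assume that $\{s\in\mathbb R:\mathbb E\xi_t^{2s}<\infty\}$ is an open interval, and call its right endpoint $s_\infty\in(0,\infty]$. Gaussian and Student-t innovations satisfy this assumption.

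**Sketching and privacy.** A noisy Gaussian sketch of a matrix $Q$ is $Qa+Z$, where $a$ is a standard Gaussian vector and $Z\sim\mathcal N(0,\Sigma_0)$ is independent of it. Its law is $\mathcal N(0,QQ^\top+\Sigma_0)$. We measure privacy by the Kullback–Leibler divergence $\mathrm{KL}$, the Rényi divergence of order one.

## 5 Dynamics of BEKK as random sketching

Let $\mathcal F_j$ be the list of all products $B_{l_1}\cdots B_{l_j}A_k$. Unrolling (1) gives

$$H_t=C_t+Q_tQ_t^\top,\qquad C_t=\mathcal B^t(H_0)+\sum_{j<t}\mathcal B^j(C),\tag{3}$$

where the columns of $Q_t$ are the vectors $FX_{t-1-j}$ with $0\le j<t$ and $F\in\mathcal F_j$. The process therefore keeps its law if each return is generated by a fresh sketch of $Q_t$:

$$X_t=\xi_t(Q_ta_t+Z_t)=\xi_t\Big(\sum_{j<t}G_{t,j}X_{t-1-j}+Z_t\Big),\qquad G_{t,j}=\sum_{F\in\mathcal F_j}a_{t,j,F}\,F.\tag{4}$$

Here the $a_{t,j,F}$ are independent standard normals, and the $Z_t\sim\mathcal N(0,C_t)$ are independent of everything else.

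We define $\xi_t$ and $G_{t,j}$ for all $t\in\mathbb Z$ and $j\ge0$, and let $\mathcal G$ be the $\sigma$-field they generate. *Given $\mathcal G$, the returns form a centered Gaussian process.* Let $\omega_{u,t}$ be the conditional mean of $|H_t^\circ|$ given $\mathcal G$, when the free chain starts from $I$ at time $u$.

**Lemma 5.1.**

*(a) If $M\preceq M'$, then $|H^\circ_t|$ is stochastically smaller under $\mathbb P_M$ than under $\mathbb P_{M'}$.*

*(b) Given $\mathcal G$, the variables $|H_t|$ and $|H_t^\circ|$ are Gaussian quadratic forms in the sense of Lemma A.1. For every $M\succeq0$,*

$$\mathbb E_M\big[|H_t|\,\big|\,\mathcal G\big]\ge\lambda_{\min}(C)\sum_{u=1}^t\omega_{u,t},\qquad \mathbb E_0\big[|H_t|\,\big|\,\mathcal G\big]\le|C|\sum_{u=1}^t\omega_{u,t}.$$

Part (a) takes the place of submultiplicativity of matrix norms. Put $m_t(s)=\mathbb E_I|H_t^\circ|^s$ for $0<s<s_\infty$.

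**Lemma 5.2.** *We have*

$$\lambda_{\min}(M)^s\,m_t(s)\le\mathbb E_M|H_t^\circ|^s\le|M|^s\,m_t(s).\tag{5}$$

*The limits*

$$\gamma=\lim_{t\to\infty}\frac1t\,\mathbb E_I\log|H_t^\circ|,\qquad \Lambda(s)=\lim_{t\to\infty}\frac1t\log m_t(s)$$

*exist in $[-\infty,\infty)$ and equal the infima over $t\ge1$. The function $\Lambda$ is convex, and $s\gamma\le\Lambda(s)$. If $\gamma<0$, then $\rho(\mathcal B)<1$ and $\Lambda(s)<0$ for all small $s>0$.*

For the free chain we also use a sketch with no additive term. Given any $d\times d$ matrix $D$, set

$$D_0=D,\qquad X_t=\xi_tD_ta_t,\qquad D_{t+1}=\big[(A_kX_t)_k,\ (B_lD_t)_l\big],\tag{6}$$

with fresh standard Gaussian vectors $a_t$ of matching length. Then $D_tD_t^\top$ is the free chain started from $DD^\top$. Moreover $D_t=\Pi_tD$ for a random linear map $\Pi_t$, whose coefficients are polynomials in the vectors $\xi_ja_j$, $j<t$.

## 6 BEKK is stationary exactly when its Lyapunov exponent is negative

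We first show that the entire sequence of returns reveals only a bounded amount about the initial volatility. Here the intercept supplies the eigenvalue bound.

**Lemma 6.1.** *Suppose $\rho(\mathcal B)<1$ and $M,M'\succeq C$. The laws of $(X_t)_{t\ge0}$ under $\mathbb P_M$ and $\mathbb P_{M'}$ have divergence at most*

$$\frac1{2\lambda_{\min}(C)^2}\sum_{t\ge0}\|\mathcal B^t(M-M')\|_F^2\le c\,\|M-M'\|_F^2.$$

**Theorem 6.2.** *Let the matrices $A_k,B_l$ be arbitrary.*

*(a) A stationary solution exists if and only if $\gamma<0$. Equivalently, $\mathbb E_I\log|H_t^\circ|<0$ for some $t\ge1$.*

*(b) If $\gamma<0$, the solution is unique in law and $(X_t)$ is geometrically $\beta$-mixing.*

*(c) If $\gamma<0$ and $0<s<s_\infty$, then the stationary solution satisfies*

$$\mathbb E\|X_0\|^{2s}<\infty\iff\mathbb E|H_0|^s<\infty\iff\Lambda(s)<0.$$

**Sketch of the proof.** If $\gamma<0$, the sum in Lemma 5.1(b) has a bounded fractional moment, which gives existence. Linearity of (4) brings two chains exponentially close, and Lemma 6.1 turns this into closeness in total variation. Conversely, stationarity forces the responses to past shocks to be square-summable. We use that sum as a random norm, in which every step is a strict contraction. The details are in Appendix C.4.

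In particular, the theorem reaches the boundary of the finite-variance region.

**Corollary 6.3.** *Let $\mathbb E\xi_t^2=1$ and $\rho(\mathcal B)<1=\rho(\mathcal A+\mathcal B)$. Suppose the $A_k,B_l$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. Then the model has a geometrically $\beta$-mixing stationary solution with infinite variance.*

## 7 BEKK has power-law tails via the privacy of noise-free sketches

Without the intercept, the eigenvalue bound must come from the past returns themselves. We use the following rank condition.

**(R)** $\mathcal A\neq0$, and there is $n\ge1$ such that $\mathbb P_M(H_n^\circ\succ0)>0$ for every nonzero $M\succeq0$.

**Lemma 7.1.**

*(a) Suppose $A_1\ne0$, $B_1$ is invertible, and $B_1^{-1}A_1$ and $A_1B_1^{-1}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. Then (R) holds. In particular, (R) holds for Lebesgue-almost all coefficients.*

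*(b) Under (R), for all small $\epsilon>0$ and all $M\ne0$,*

$$\mathbb E_M\,\lambda_{\min}(H_n^\circ)^{-\epsilon}\le c\,|M|^{-\epsilon}.$$

*If $M\succ0$, then almost surely $H_t^\circ\succ0$ for all $t$.*

For the rest of this section we assume (R) and $\gamma<0$.

**Lemma 7.2.** *The function $\Lambda$ has a unique zero $\alpha\in(0,s_\infty)$, and it is negative on $(0,\alpha)$. There is a function $\phi\asymp|\cdot|^\alpha$ with $P_\circ\phi=\phi$ that is homogeneous of degree $\alpha$ and nondecreasing in the semidefinite order. With $\delta=\alpha/(2\alpha+2)$, it satisfies*

$$|\phi(M)-\phi(M')|\le c\,\|M-M'\|^\delta\,(|M|+|M'|)^{\alpha-\delta}.\tag{7}$$

Large excursions are described by a tilted law $\tilde{\mathbb P}_M$, defined for $M\neq0$. On the observations $(\xi_j,X_j)_{j<t}$ of the free chain, it has density $\phi(H_t^\circ)/\phi(M)$ with respect to $\mathbb P_M$. Under this law, $H_t^\circ$ is a Markov chain with operator $\tilde PF=P_\circ(\phi F)/\phi$.

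**Lemma 7.3.** *For each compact set $\mathcal K$ of positive definite matrices there is a constant $c_{\mathcal K}$ such that, on any finite number of observations,*

$$\mathrm{KL}\big(\tilde{\mathbb P}_{uM}\,\big\|\,\tilde{\mathbb P}_{uM'}\big)\le c_{\mathcal K}\qquad\text{for all }M,M'\in\mathcal K\text{ and }u>0.$$

Thus an excursion of any length keeps its starting point private, with no additive noise. This is the source of the following exact asymptotics.

**Theorem 7.4.** *Assume (R) and $\gamma<0$, and let $(H,X)$ have the stationary law. There is a finite nonzero measure $\sigma$ on the positive definite matrices of trace one such that*

$$\lim_{u\to\infty}u^\alpha\,\mathbb Ef(H/u)=\iint_0^\infty f(r\Theta)\,r^{-\alpha-1}\,dr\,\sigma(d\Theta)\tag{8}$$

*for every continuous $f$ satisfying $|f(M)|\le c\min(1,|M|^s)$ for some $s>\alpha$. Consequently, $X$ is multivariate regularly varying with index $2\alpha$. For every $w\neq0$ there is $c_w\in(0,\infty)$ such that*

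$$\mathbb P(w^\top X>x)\sim c_w\,x^{-2\alpha}\qquad(x\to\infty).$$

**Sketch of the proof.** We express the left side of (8) through the Green function of the free chain. Linearity of (6) makes the rescaled Green functions equicontinuous. Their limit points, divided by $\phi$, are bounded harmonic functions of the tilted chain. Lemma 7.3 forces these functions to be constant. The details are in Appendix C.9.

## 8 Examples

**Univariate GARCH.** For $H_{t+1}=C+aX_t^2+bH_t$, we have $\gamma=\mathbb E\log(a\eta_0^2+b)$ and $\Lambda(s)=\log\mathbb E(a\eta_0^2+b)^s$. We recover Nelson's criterion and the usual equation for the tail index.

**Finite variance.** If $\mathbb E\xi_t^2=1$, then $m_t(1)=|(\mathcal A+\mathcal B)^t(I)|$, so $\Lambda(1)=\log\rho(\mathcal A+\mathcal B)$. The Engle–Kroner condition is therefore the case $s=1$ of Theorem 6.2(c).

**Diagonal BEKK.** If all $A_k,B_l$ are diagonal, each coordinate is a univariate GARCH process, and the coordinates can have different tail indices. Some hypothesis such as (R) is therefore necessary in Theorem 7.4.

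## 9 Conclusion

We viewed each BEKK return as a Gaussian sketch of the past. Linearity of the sketch gave the exact stationarity and moment conditions. Its privacy gave mixing when the intercept is present, and exact tails when the intercept is negligible.

The results have three limits. The representation needs innovations that are Gaussian scale mixtures. Uniqueness is proved in law, so we do not claim that the solution is a function of the past $\eta_t$. When (R) fails, we determine the finite moments but not the exact tail asymptotics.

## References

Basrak, B., Davis, R. A., and Mikosch, T. Regular variation of GARCH processes. *Stochastic Process. Appl.* 99, 2002.

Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

Bougerol, P. and Picard, N. Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52, 1992.

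Boussama, F., Fuchs, F., and Stelzer, R. Stationarity and geometric ergodicity of BEKK multivariate GARCH models. *Stochastic Process. Appl.* 121, 2011.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

Cline, D. B. H. Stability of nonlinear stochastic recursions with application to nonlinear AR-GARCH models. *Adv. Appl. Probab.* 39, 2007.

Datko, R. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32, 1970.

Douc, R., Doukhan, P., and Moulines, E. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* 123, 2013.

Doukhan, P. and Neumann, M. H. Absolute regularity of semi-contractive GARCH-type processes. *J. Appl. Probab.* 56, 2019.

Engle, R. F. and Kroner, K. F. Multivariate simultaneous generalized ARCH. *Econometric Theory* 11, 1995.

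Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

Francq, C. and Zakoïan, J.-M. QML estimation of a class of multivariate asymmetric GARCH models. *Econometric Theory* 28, 2012.

Goldie, C. M. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 1991.

Guivarc'h, Y. and Le Page, É. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 2016.

Hu, Y., Düngler, J., Schölkopf, B., and Sanyal, A. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

Kesten, H. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

Lev, O. et al. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. 2025.

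Ling, S. A double AR(p) model: structure and estimation. *Statist. Sinica* 17, 2007.

Malekmohammadi, S. and Farnadi, G. LoRA provides differential privacy by design via random sketching. arXiv:2409.17538, 2024.

Matsui, M. and Pedersen, R. S. Characterization of the tail behavior of a class of BEKK processes: A stochastic recurrence equation approach. *Econometric Theory* 38, 2022.

Mikosch, T. and Stărică, C. Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Ann. Statist.* 28, 2000.

Nelson, D. B. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 1990.

Pedersen, R. S. and Wintenberger, O. On the tail behavior of a class of multivariate conditionally heteroskedastic processes. *Extremes* 21, 2018.

Stărică, C. Multivariate extremes for models with constant conditional correlations. *J. Empirical Finance* 6, 1999.

---

# Appendix

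## A Useful results

A *Gaussian quadratic form* is a variable distributed as a finite sum $V=\lambda_0+\sum_{i\ge1}\lambda_i\zeta_i^2$, where all $\lambda_i\ge0$ and the $\zeta_i$ are independent standard normals.

**Lemma A.1.** *For every $s>0$ we have $\mathbb EV^s\asymp(\mathbb EV)^s$, with constants depending only on $s$. There is an absolute constant $\epsilon_0>0$ such that $\mathbb P(V\ge\epsilon_0\mathbb EV)\ge1/2$.*

*Proof.* We may assume $\mathbb EV=1$. Then $V$ is a convex combination of $1$ and the $\zeta_i^2$. For convex $\chi$, Jensen's inequality gives $\chi(1)\le\mathbb E\chi(V)\le\mathbb E\chi(\zeta_1^2)$. For the first claim, take whichever of $\pm x^s$ is convex. For the second, take $x^{-1/4}$ and apply Markov's inequality. ∎

**Lemma A.2 (Privacy loss of one sketch).** *Let $\Sigma,\Sigma'\succ0$. Let $\ell$ be the log density ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma')$ at the point $\Sigma^{1/2}g$.*

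*(a) If $g\sim\mathcal N(0,I)$, then $\mathbb E\ell\le\|\Sigma-\Sigma'\|_F^2\big/\big(2\lambda_{\min}(\Sigma)\lambda_{\min}(\Sigma')\big)$.*

*(b) If $K^{-1}\Sigma\preceq\Sigma'\preceq K\Sigma$, then for every $g$,*

$$|\ell|\le c_{K,d}\,\min\Big(1,\frac{\|\Sigma-\Sigma'\|}{\lambda_{\min}(\Sigma)}\Big)\,(1+\|g\|^2).$$

*Proof.* The divergences in the two directions are nonnegative and sum to $\frac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2$. This gives (a).

For (b), put $E=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, so that $2\ell=\log\det E+g^\top(E^{-1}-I)g$. The eigenvalues of $E$ lie in $[1/K,K]$, so $|\ell|\le c_{K,d}\|E-I\|(1+\|g\|^2)$. Finally, $\|E-I\|\le\min\big(K,\|\Sigma-\Sigma'\|/\lambda_{\min}(\Sigma)\big)$. ∎

**Theorem A.3 (Carbery & Wright, 2001).** *Let $F$ be a nonzero polynomial of degree at most $k$ in independent standard normals. Then $\mathbb P\big(|F|\le\epsilon\,(\mathbb EF^2)^{1/2}\big)\le c\,k\,\epsilon^{1/k}$ for all $\epsilon>0$, with $c$ absolute.*

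We also use Pinsker's inequality and the following consequence of data processing, valid for probability laws $\mathsf P,\mathsf P'$ and any event $E$:

$$\mathsf P(E)\,\log\frac1{\mathsf P'(E)}\le \mathrm{KL}(\mathsf P\|\mathsf P')+\log2.\tag{9}$$

## B Models with more lags

Consider

$$H_t=C+\sum_{i=1}^m\big[\mathcal A_i(X_{t-i}X_{t-i}^\top)+\mathcal B_i(H_{t-i})\big],$$

where each $\mathcal A_i,\mathcal B_i$ has the form given in Section 4 and may be zero. Put $S_t^{(m+1)}=0$ and

$$S^{(i)}_{t+1}=C/m+\mathcal A_i(X_tX_t^\top)+\mathcal B_i(S_t^{(1)})+S_t^{(i+1)},\qquad 1\le i\le m.$$

Subst{}ituting these equations into one another shows that $S_t^{(1)}$ obeys the recursion for $H_t$. Conversely, a stationary $(H_t,X_t)$ defines stationary $S^{(i)}_t$ with $S_t^{(1)}=H_t$.

The matrix $\operatorname{diag}(S^{(1)}_t,\dots,S_t^{(m)})$ follows (1) in dimension $md$. Its intercept is positive definite, and each coefficient matrix has at most one nonzero block. The first block of its return is $X_t$. Hence Theorem 6.2 applies at every order, with $\gamma$ and $\Lambda$ computed for the enlarged model.

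## C Proofs

### C.1 Proof of Lemma 5.1

By (4), $Q_t$ is a linear function of $Z=(Z_0,\dots,Z_{t-1})$ with coefficients determined by $\mathcal G$. So $|H_t|=|C_t|+\|LZ\|^2$ for a $\mathcal G$-measurable matrix $L$ that does not depend on the $C_v$. The conditional law of $|H_t|$ is that of $|C_t|+\sum_i\lambda_i\zeta_i^2$, where the $\lambda_i$ are the eigenvalues of

$$L\operatorname{diag}(C_0,\dots,C_{t-1})L^\top.$$

The same holds when $C=0$. The ordered eigenvalues are nondecreasing in each $C_v$, which proves (a).

The conditional mean is linear and nondecreasing in the sequence $(C_v)_{v\le t}$. By (3), this sequence is the sum of $(\mathcal B^v(M))_v$ and the sequences $(\mathbf 1_{v\ge u}\mathcal B^{v-u}(C))_v$ for $1\le u\le t$. The $u$-th of these belongs to a free chain started from $C$ at time $u$. Since $\lambda_{\min}(C)I\preceq C\preceq|C|I$, part (b) follows. ∎

### C.2 Proof of Lemma 5.2

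The moments are finite by (2). Lemma 5.1(a), scaling, and $\lambda_{\min}(M)I\preceq M\preceq|M|I$ give (5). They also give

$$\mathbb E_M\log|H_t^\circ|\le\log|M|+\mathbb E_I\log|H_t^\circ|.$$

By the Markov property, $\log m_t(s)$ and $\mathbb E_I\log|H_t^\circ|$ are subadditive in $t$. Fekete's lemma gives the limits and the infimum formulas. Convexity follows from Hölder's inequality, and $s\gamma\le\Lambda(s)$ from Jensen's.

Let $\gamma<0$, and choose $t$ with $\mathbb E_I\log|H_t^\circ|<0$. Since $(x^s-1)/s$ decreases to $\log x$ as $s\downarrow0$, we have $m_t(s)<1$ for all small $s$. Hence $\Lambda(s)<0$.

Finally, $H_t^\circ\succeq\mathcal B^t(I)$ under $\mathbb P_I$, so $\mathcal B^t(I)\to0$. Because $\pm\mathcal B^t(M)\preceq\|M\|\mathcal B^t(I)$ for every symmetric $M$, this implies $\rho(\mathcal B)<1$. ∎

### C.3 Proof of Lemma 6.1

Revealing the $\xi_t$ as well can only increase the divergence. On the same past observations, the two volatilities at time $t$ differ by exactly $\mathcal B^t(M-M')$, and both dominate $C$. Apply Lemma A.2(a) to $X_t/\xi_t$, and sum using the chain rule. ∎

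### C.4 Proof of Theorem 6.2

Let $S=\sum_{u\le0}\omega_{u,0}$. Lemmas 5.1 and A.1, together with shift invariance of the sketching variables, give

$$\mathbb E\,\omega_{-t,0}^s\asymp m_t(s),\qquad \sup_t\mathbb E_0|H_t|^s\le c\,\mathbb ES^s.\tag{10}$$

If $\Lambda(s)<0$, then $\mathbb ES^s<\infty$. This follows from subadditivity of $x^s$ when $s\le1$, and from Minkowski's inequality when $s>1$.

**Existence.** Let $\gamma<0$, and fix $s\le1$ with $\Lambda(s)<0$. By (10), the chain started from $0$ has bounded $s$-th moments. It is Feller because the matrix square root is continuous. A limit point of the time averages of its laws is therefore an invariant law $\mu$, and $\mu$ has a finite $s$-th moment.

**Uniqueness and mixing.** Let $H'$ be the chain (1) started from $0$, and $H''$ the free chain started from $M$. Build both by (4), with the same $\mathcal G$ and independent additive noises. By linearity, $X'+X''$ is the return process of a chain $H$ with law $\mathbb P_M$. By (3),

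$$H_t-H'_t=H''_t+Q'_tQ_t''^\top+Q''_tQ_t'^\top,\qquad\text{so}\qquad\|H_t-H'_t\|_F\le|H''_t|+2\sqrt{|H'_t|\,|H''_t|}.$$

By (5), (10) and Cauchy–Schwarz, there is $r<1$ such that

$$\mathbb E\|H_t-H'_t\|_F^s\le c(1+|M|^s)\,r^t.\tag{11}$$

Testing against bounded Lipschitz functions shows that $\mu$ is unique, and that $H_t$ converges to $\mu$ in law from every start.

For $t\ge1$, both $H_t$ and $H'_t$ dominate $C$. By Lemma 6.1 and Pinsker's inequality, the laws of $(X_j)_{j\ge t}$ under $\mathbb P_M$ and $\mathbb P_0$ have total variation distance at most

$$c\,\mathbb E\min(1,\|H_t-H_t'\|_F)\le c(1+|M|^s)\,r^t.$$

Integrate over $M\sim\mu$, and use the triangle inequality and the Markov property. The $\beta$-mixing coefficients are then at most $cr^t$.

**Moments.** Lemma A.1, applied given $H_0$, shows that $\mathbb E\|X_0\|^{2s}\asymp\mathbb E|H_0|^s$. If $\Lambda(s)<0$, these moments are finite by (10) and Fatou's lemma.

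Conversely, suppose they are finite. Apply Lemmas 5.1(b) and A.1 with $H_0\sim\mu$ independent of $\mathcal G$, and let $t\to\infty$. This gives $\mathbb ES^s<\infty$. Then $\omega_{-t,0}\to0$ almost surely, and $m_t(s)\to0$ by (10) and dominated convergence. The infimum formula gives $\Lambda(s)<0$.

**Necessity.** Suppose an invariant law $\mu$ exists. We prove $\gamma<0$ in four steps.

*Step 1: the discounted past is finite.* We have $H_t\succeq\sum_{j<t}\mathcal B^j(C)$, so this series converges and $\rho(\mathcal B)<1$. Fix $\varrho\in(\rho(\mathcal B),1)$.

In the stationary solution $|H_t|\ge|C|$. By (2), the increments of $\log|H_t|$ therefore have integrable positive part. By the ergodic theorem, $(\log|H_0|-\log|H_{-j}|)/j$ converges almost surely in $[-\infty,\infty)$. By stationarity it tends to $0$ in probability, so the limit is $0$. Also $\log^+\|\eta_{-j}\|=o(j)$ almost surely. Hence

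$$\sum_{j\ge0}\varrho^j\|X_{-j}\|^2<\infty\quad\text{almost surely}.\tag{12}$$

*Step 2: responses to shocks are square-summable.* Consider the Hilbert space of sequences $y=(y_0,y_1,\dots)$ in $\mathbb R^d$ with $\|y\|^2=\sum_j\varrho^j\|y_j\|^2$. Define

$$\iota x=(x,0,0,\dots),\qquad Ry=(0,y_0,y_1,\dots),\qquad\Gamma_ty=\sum_jG_{t,j}y_j.$$

Then $\|R\|=\sqrt\varrho$ and $\|\Gamma_t\|^2\le b_t:=\sum_j\varrho^{-j}\|G_{t,j}\|_F^2$. Moreover,

$$\mathbb Eb_t=\sum_j\varrho^{-j}|\mathcal B^j\mathcal A(I)|<\infty.$$

Put $T_t=R+\xi_t\iota\Gamma_t$ and $T_{u,t}=T_t\cdots T_{u+1}$, with $T_{t,t}$ the identity. By (4), the sequence $Y_t=(X_t,\dots,X_0,0,\dots)$ satisfies

$$Y_t=\sum_{u=0}^t\xi_u\,T_{u,t}\,\iota Z_u.\tag{13}$$

Take $H_0\sim\mu$ independent of $\mathcal G$. By (12), the variables $\|Y_t\|^2$ are tight. Given $H_0$ and $\mathcal G$, each is a Gaussian quadratic form with mean at least

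$$\lambda_{\min}(C)\sum_{u=1}^t\xi_u^2\|T_{u,t}\iota\|^2.$$

By Lemma A.1, these sums are tight too. Put $\theta_u=\xi_u^2\|T_{u,0}\iota\|^2$. Shifting time and using monotonicity of partial sums, we get $\sum_{u\le0}\theta_u<\infty$ almost surely.

*Step 3: the operator norms are square-summable.* The variable $b_u$ is independent of $(\theta_v)_{u\le v\le0}$. So for every $x>0$,

$$\mathbb E\sum_{u\le0}b_u\theta_u\,\mathbf 1\Big\{\sum_{v=u}^0\theta_v\le x\Big\}\le x\,\mathbb Eb_0.$$

Hence $\sum_ub_u\theta_u<\infty$ almost surely. Expand $T_{u,0}$ according to the earliest factor in which $R$ is not chosen:

$$T_{u,0}=R^{|u|}+\sum_{v=u+1}^0\xi_v\,T_{v,0}\,\iota\,\Gamma_v\,R^{v-u-1}.$$

The term with index $v$ has norm at most $\sqrt{b_v\theta_v}\,\varrho^{(v-u-1)/2}$. Young's convolution inequality gives $\sum_{u\le0}\|T_{u,0}\|^2<\infty$. Thus $S^*_t:=\sum_{u\le t}\|T_{u,t}\|^2$ is a stationary ergodic sequence with values in $[1,\infty)$.

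*Step 4: summability gives exponential decay.* Define $q_t(z)=\sum_{u\le t}\|T_{u,t}^*z\|^2$, where $T^*$ is the adjoint of $T$. Then

$$\|z\|^2\le q_t(z)\le S_t^*\|z\|^2,\qquad q_{t-1}(T_t^*z)=q_t(z)-\|z\|^2\le e^{-1/S^*_t}\,q_t(z).$$

Iterating gives

$$\|T_{u,0}\|^2\le S_0^*\exp\Big(-\sum_{v=u+1}^0\frac1{S^*_v}\Big).$$

Now apply the ergodic theorem, together with $\log^+\xi_u=o(|u|)$. There are a deterministic $r\in(\varrho,1)$ and a finite random variable $V$ such that $\xi_u^2\|T_{u,0}\|^2\le Vr^{|u|}$ for all $u\le0$.

Apply (3) and (13) to the free chain started from $I$ at time $-t$:

$$\omega_{-t,1}\le c\varrho^t+c\sum_{u=-t}^0\xi_u^2\|T_{u,0}\|^2\varrho^{t+u}\le c(1+V)(t+1)\,r^t.$$

By (2) and (10), $\mathbb E\omega_{-t,1}^s\le e^{ct}$ for a fixed small $s$. So the variables $t^{-1}\log^+\omega_{-t,1}$ are uniformly integrable. Jensen's inequality and the reverse Fatou lemma give

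$$\gamma\le\limsup_{t\to\infty}\frac1t\,\mathbb E\log\omega_{-t,1}\le\log r<0.\qquad∎$$

### C.5 Proof of Corollary 6.3

By the Perron–Frobenius theorem for cone-preserving maps, there is a nonzero $W\succeq0$ with

$$\sum_kA_k^\top WA_k+\sum_lB_l^\top WB_l=W.$$

Its kernel is invariant under all $A_k,B_l$, so $W\succ0$. The process $V_t=\operatorname{tr}(WH_t^\circ)$ is a martingale.

Choose $t$ such that $\operatorname{tr}(W\mathcal B^t(M))\le\frac12\operatorname{tr}(WM)$ for all $M\succeq0$. From any $M\ne0$, with positive probability the first $t$ innovations are so small that $V_t<V_0$. Strict concavity then gives $\mathbb E_MV_t^{1/2}<V_0^{1/2}$.

By continuity, scaling and compactness, the ratio of the two sides is bounded away from $1$. Hence $\Lambda(1/2)<0$, and so $\gamma<0$. Since $\Lambda(1)=\log\rho(\mathcal A+\mathcal B)=0$, Theorem 6.2 gives the result. ∎

### C.6 Proof of Lemma 7.1

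(a) Write $A=A_1$ and $B=B_1$, and let $V_t$ be the range of $H_t^\circ$. Given the past, $X_t$ has a density on $V_t$. Also $V_{t+1}\supseteq BV_t+\mathbb RAX_t$. So the dimension never decreases. Almost surely, if it fails to increase, then $V_{t+1}=BV_t$ and $AV_t\subseteq BV_t$.

Failures at both $t$ and $t+1$ make $V_{t+1}$ invariant under $AB^{-1}$ and $B^{-1}A$, which forces $V_{t+1}=\mathbb R^d$. Thus (R) holds with $n=2d$.

For genericity, use the coordinates $(E,B)$ with $E=B^{-1}A$, so that $AB^{-1}=BEB^{-1}$. Almost every $E$ has distinct eigenvalues, and hence finitely many invariant subspaces. Almost every $B$ maps none of the nontrivial ones onto any of them.

(b) By scaling, let $|M|=1$. By (6) with $D=M^{1/2}$, the determinant of $H_n^\circ$ is a polynomial in $(\xi_ja_j)_{j<n}$. Its degree is at most a fixed $k$, and its coefficients are continuous in $M$. By (R) it is never the zero polynomial. By compactness, its largest coefficient in absolute value is bounded below uniformly in $M$.

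Given the $\xi_j$, its Gaussian $L^2$ norm is therefore at least $c\prod_{j<n}\min(1,\xi_j)^k$. Theorem A.3 and the small negative moments of $\xi_j$ give $\mathbb E_M(\det H_n^\circ)^{-2\epsilon}\le c$ for small $\epsilon$. The claimed bound follows from

$$\lambda_{\min}(H)^{-1}\le|H|^{d-1}/\det H,$$

the Cauchy–Schwarz inequality, and (2).

In particular, almost surely $H_1^\circ\ne0$, and both $H_n^\circ$ and $H_{n+1}^\circ$ are nonsingular. For $M\succ0$, the set of $x$ for which $\mathcal A(xx^\top)+\mathcal B(M)$ is singular does not depend on $M$. The step from $n$ to $n+1$ shows that this set is Lebesgue-null. So positive definiteness is preserved at every step. ∎

### C.7 Proof of Lemma 7.2

By Lemma 7.1(b), $H_n^\circ\succeq c|M|I$ with probability at least $1/2$. For a nonzero row $w^\top$ of some $A_k$, we have $|H_{n+1}^\circ|\ge(w^\top X_n)^2$. Hence there is $c_0>0$, independent of $s$ and $M$, such that

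$$\mathbb E_M|H_{n+1}^\circ|^s\ge\tfrac12|M|^s\,\mathbb E(c_0\xi_0^2\zeta^2)^s,$$

where $\zeta$ is an independent standard normal. Iterating gives

$$(n+1)\Lambda(s)\ge\log\Big[\tfrac12\,\mathbb E(c_0\xi_0^2\zeta^2)^s\Big].$$

The right side tends to infinity as $s\uparrow s_\infty$. When $s_\infty<\infty$ this follows from our assumption on $\xi_0$, and otherwise from the unboundedness of $\zeta$. Thus $\Lambda$ is finite, convex, negative near $0$, and eventually positive. This gives $\alpha$.

Let $f_t(M)=\mathbb E_M|H_t^\circ|^\alpha$ and $m_t=m_t(\alpha)$. The infimum formula gives $m_t\ge1$. By (5) and the first sentence of this proof,

$$f_{t+n}(M)\ge c_1m_t|M|^\alpha.$$

Iterating this bound and using $\Lambda(\alpha)=0$ gives $c_1m_t\le1$. Together with (5), this shows that $f_t\asymp|\cdot|^\alpha$ uniformly over $t\ge n$. Each $f_t$ is homogeneous, and is nondecreasing by Lemma 5.1(a).

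By (6), $f_t(M)=\mathbb E\|\Pi_tM^{1/2}\|_F^{2\alpha}$. Put $D=M^{1/2}-M'^{1/2}$, and recall that $\|D\|\le\|M-M'\|^{1/2}$. For $x,y\ge0$,

$$|x^{2\alpha}-y^{2\alpha}|\le c\,|x-y|^{2\delta}(x+y)^{2\alpha-2\delta}.$$

Linearity of $\Pi_t$ and Hölder's inequality therefore give

$$|f_t(M)-f_t(M')|\le c\,f_t(DD^\top)^{\delta/\alpha}\big(f_t(M)+f_t(M')\big)^{1-\delta/\alpha}.$$

So the $f_t$ satisfy (7) with a common constant. By Arzelà–Ascoli, the averages $\phi_N=N^{-1}\sum_{t=n}^{n+N-1}f_t$ have a locally uniform limit point $\phi$, which inherits all these properties. Since $P_\circ\phi_N-\phi_N=(f_{n+N}-f_n)/N$, dominated convergence gives $P_\circ\phi=\phi$. ∎

### C.8 Proof of Lemma 7.3

For small $\epsilon>0$, the bound (5) and $\phi\asymp|\cdot|^\alpha$ give

$$\tilde{\mathbb E}_M|H_t^\circ|^{-\epsilon}\le c\,|M|^{-\epsilon}\,m_t(\alpha-\epsilon).\tag{14}$$

The right side decays exponentially in $t$, because $\Lambda(\alpha-\epsilon)<0$.

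Over at most $n$ steps, the tilting density has a moment of some order greater than one that is bounded uniformly in $M$. This follows from (2) and $\alpha<s_\infty$. Hölder's inequality, (2) and Lemma 7.1(b) then give, for small $\epsilon$ and $1\le j\le n$,

$$\tilde{\mathbb E}_M\lambda_{\min}(H_n^\circ)^{-\epsilon}\le c|M|^{-\epsilon},\qquad\tilde{\mathbb E}_M|H_j^\circ|^\epsilon\le c|M|^\epsilon.\tag{15}$$

In the same way, $\tilde{\mathbb E}_M\|g_0\|^2\le c$ for $M\succ0$.

By scaling, take $u=1$. Choose $K$ such that $K^{-1}M\preceq M'\preceq KM$ for all $M,M'\in\mathcal K$. Let $H_j^\circ$ and $H_j'$ be the free recursions started from $M$ and $M'$ and fed the same observations. Then

$$K^{-1}H_j^\circ\preceq H_j'\preceq KH_j^\circ,\qquad \|H_j^\circ-H_j'\|=\|\mathcal B^j(M-M')\|\le c_{\mathcal K}.$$

These matrices are nonsingular by Lemma 7.1(b).

The log likelihood ratio of the tilted laws on $t$ observations is

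$$\sum_{j<t}\ell_j+\log\frac{\phi(H_t^\circ)\,\phi(M')}{\phi(H_t')\,\phi(M)},$$

where $\ell_j$ is the privacy loss of Lemma A.2 for the pair $H_j^\circ,H_j'$. The last term is at most $2\alpha\log K$, by monotonicity and homogeneity of $\phi$.

Lemma A.2(b) gives $\tilde{\mathbb E}_M|\ell_j|\le c_{\mathcal K}$ for $j<n$. For $j\ge n$, combine it with $\min(1,x)\le x^\epsilon$, the Markov property, (15) and (14):

$$\tilde{\mathbb E}_M|\ell_j|\le c_{\mathcal K}\,\tilde{\mathbb E}_M\lambda_{\min}(H_j^\circ)^{-\epsilon}\le c_{\mathcal K}\,m_{j-n}(\alpha-\epsilon).$$

These bounds are summable in $j$. ∎

### C.9 Proof of Theorem 7.4

We first turn privacy into a Liouville property. Call a bounded function $h$ on the nonzero semidefinite matrices *regular* if $h(M)-h(M')\to0$ uniformly as $\|M-M'\|/|M|\to0$.

**Lemma C.1.** *Every regular $h$ with $\tilde Ph=h$ is constant.*

*Proof.* Let $h^*=\sup h$. We claim that there are $u_k>0$ such that

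$$h(u_kM)\to h^*\quad\text{for every }M\succ0.\tag{16}$$

Choose $M_k$ with $h(M_k)\to h^*$, and put $u_k=|M_k|$. By (15), there is a fixed compact set $\mathcal K_0$ of positive definite matrices with $\tilde{\mathbb P}_{M_k}(H_n^\circ/u_k\in\mathcal K_0)\ge1/2$. The function $h^*-h$ is nonnegative and harmonic. Hence there are $M_k'\in\mathcal K_0$ with $h(u_kM_k')\to h^*$.

Fix $M\succ0$ and $\epsilon>0$. Let $H_t^\circ$ and $H_t'$ be the free recursions started from $u_kM$ and $u_kM_k'$ and fed the same observations. Let $E_t=\{h(H_t')<h^*-\epsilon\}$. Markov's inequality gives

$$\sup_t\tilde{\mathbb P}_{u_kM_k'}(E_t)\le\frac{h^*-h(u_kM_k')}{\epsilon}\longrightarrow0.$$

By Lemma 7.3 with $\mathcal K=\mathcal K_0\cup\{M\}$, and by (9), also $\sup_t\tilde{\mathbb P}_{u_kM}(E_t)\to0$ as $k\to\infty$.

For fixed $k$, we have $H_t^\circ-H_t'\to0$ because $\rho(\mathcal B)<1$. By (14), $|H_t^\circ|\to\infty$ in $\tilde{\mathbb P}_{u_kM}$-probability. Harmonicity and regularity give

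$$h(u_kM)=\lim_{t\to\infty}\tilde{\mathbb E}_{u_kM}h(H_t')\ge h^*-\epsilon-2\|h\|_\infty\sup_t\tilde{\mathbb P}_{u_kM}(E_t).$$

This proves (16).

For $\lambda>0$, the function $h_\lambda(M)=h(\lambda M)-h(M)$ is also regular and harmonic. Apply (16) to it at the points $\lambda^iI$, for $0\le i<N$. The values telescope, so $N\sup h_\lambda\le2\|h\|_\infty$ for every $N$. Hence $h_\lambda\le0$. The same holds for $1/\lambda$, so $h$ is scale invariant. Now (16) gives $h=h^*$ on positive definite matrices, and continuity extends this to all nonzero semidefinite ones. ∎

Until Step 5, let $f$ be Lipschitz and supported in a shell $\{a\le|M|\le b\}$ with $a>0$. Constants may depend on $f$. Define

$$U=\sum_{t\ge0}P_\circ^tf,\qquad U_u(M)=u^\alpha U(M/u).$$

By (5), the series converges and $|U(M)|\le c|M|^{\alpha/2}$. Also,

$$U_u-P_\circ U_u=u^\alpha f(\cdot/u).\tag{17}$$

*Step 1: a Green function bound.* For all $M\succeq0$ and $x>0$,

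$$\sum_t\mathbb P_M(|H_t^\circ|\ge x)\le c\,(|M|/x)^\alpha.\tag{18}$$

If $|M|\ge x$, this follows from (5) with $s=\alpha/2$ and Markov's inequality. In general, let $\tau$ be the first time that $|H_\tau^\circ|\ge x$. The strong Markov property bounds the sum by $cx^{-\alpha}\,\mathbb E_M[\phi(H_\tau^\circ);\tau<\infty]$. Since $\phi(H_t^\circ)$ is a nonnegative martingale, the expectation is at most $\phi(M)$.

*Step 2: equicontinuity.* Put $p=2\alpha+2=\alpha/\delta$. Integrating (18) against $x^{p/2-1}dx$ over $(0,1)$ gives, for every square matrix $D$,

$$\sum_t\mathbb E\min(1,\|\Pi_tD\|_F)^p\le c\,\|D\|_F^{2\alpha}.$$

For matrices $Q,Q'$ with $d$ rows and any common number of columns,

$$|f(QQ^\top)-f(Q'Q'^\top)|\le c\min(1,\|Q-Q'\|_F)\;\mathbf 1\{\max(\|Q\|_F^2,\|Q'\|_F^2)\ge a\}.$$

Take $Q=\Pi_tM^{1/2}$ and $Q'=\Pi_tM'^{1/2}$. Apply Hölder's inequality jointly to the expectation and the sum over $t$, and use (18):

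$$|U(M)-U(M')|\le c\,\|M^{1/2}-M'^{1/2}\|_F^{2\alpha/p}\,(|M|+|M'|)^{\alpha(1-1/p)}.$$

So $U$ satisfies (7). By scaling, all $U_u$ satisfy it with the same constant. Since $U_u(0)=0$, we also have $|U_u(M)|\le c|M|^\alpha$.

Every sequence $u\to\infty$ therefore has a subsequence along which $U_u$ converges locally uniformly to some $U_\infty$. By (17) and dominated convergence, $P_\circ U_\infty=U_\infty$. Both $U_\infty$ and $\phi$ satisfy (7), so $U_\infty/\phi$ is regular. Lemma C.1 gives $U_\infty=\kappa\phi$ for a constant $\kappa$.

*Step 3: the constant.* Under $\tilde{\mathbb P}$, the direction $H_t^\circ/|H_t^\circ|$ is a Feller chain on a compact set. Fix an invariant law $\varpi$ for it. By (15), $\varpi$ is carried by positive definite matrices.

Start from $\Theta\sim\varpi$, and write the next state as $e^\Delta\Theta'$ with $|\Theta'|=1$. Then $\Theta'\sim\varpi$, and $\tilde{\mathbb E}|\Delta|<\infty$ by (14) and (15).

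The function $\psi=U/\phi$ satisfies $|\psi(M)|\le c\min(1,|M|^{-\alpha/2})$ and $\psi-\tilde P\psi=f/\phi$. Evaluate this identity at $e^y\Theta$, and integrate over $\Theta\sim\varpi$ and $y\ge-\log u$. Since $\Theta$ and $\Theta'$ have the same law,

$$\tilde{\mathbb E}\int_0^\Delta\psi(e^y\Theta'/u)\,dy=\iint_{-\log u}^\infty\frac{f(e^y\Theta)}{e^{\alpha y}\phi(\Theta)}\,dy\,\varpi(d\Theta).$$

Along the subsequence, $\psi(M/u)=U_u(M)/\phi(M)\to\kappa$. Dominated convergence gives

$$\kappa\,\tilde{\mathbb E}\Delta=\iint_0^\infty f(r\Theta)\,r^{-\alpha-1}\,dr\,\frac{\varpi(d\Theta)}{\phi(\Theta)}.\tag{19}$$

Choosing $f\ge0$ with a positive right side shows that $\tilde{\mathbb E}\Delta>0$. So (19) determines $\kappa$, and $U_u\to\kappa\phi$ along the whole family.

*Step 4: the stationary law.* If $H\sim\mu$, then $\mu P_\circ$ is the law of $H-C$. For fixed $u$, the function $U_u$ is integrable under both laws, by Theorem 6.2(c) with $s=\alpha/2$. Integrating (17) gives

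$$u^\alpha\,\mathbb Ef(H/u)=\mathbb E\big[U_u(H)-U_u(H-C)\big].\tag{20}$$

By Step 2, the integrand is at most $c|H|^{\alpha-\delta}$ in absolute value, for all $u>0$. This bound is integrable by Theorem 6.2(c). Dominated convergence and (19) prove (8) for $f$, with

$$\sigma(d\Theta)=\frac{\mathbb E[\phi(H)-\phi(H-C)]}{\tilde{\mathbb E}\Delta}\cdot\frac{\varpi(d\Theta)}{\phi(\Theta)}.$$

The numerator is finite by (7). It is positive because $H-C\preceq(1-\lambda_{\min}(C)/\|H\|)H$, and $\phi$ is nondecreasing and homogeneous.

*Step 5: other test functions and the returns.* The right side of (20) is bounded over all $u>0$. Taking $f\ge\mathbf 1\{1\le|\cdot|\le2\}$ gives

$$\mathbb P(x\le|H|\le2x)\le c\,x^{-\alpha}\qquad\text{for all }x>0.$$

Now let $f$ be continuous with $|f(M)|\le c\min(1,|M|^s)$ and $s>\alpha$. Summing over dyadic shells shows that the region where $|H|/u\notin[1/K,K]$ contributes at most $c(K^{-\alpha}+K^{\alpha-s})$ to $u^\alpha\mathbb E|f(H/u)|$. The same bound holds for the limit measure. On the remaining shell, approximate $f$ uniformly by Lipschitz functions. This proves (8).

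Let $F$ be a bounded continuous function on $\mathbb R^d$ that vanishes near $0$, and put $f(M)=\mathbb EF(M^{1/2}\eta_0)$. This $f$ is continuous, and Markov's inequality gives the required bound for any $s\in(\alpha,s_\infty)$. Since $\mathbb EF(X/x)=\mathbb Ef(H/x^2)$, equation (8) with $u=x^2$ gives regular variation of $X$ with index $2\alpha$.

Finally, take $f(M)=\mathbb P\big((w^\top Mw)^{1/2}\xi_0\zeta>1\big)$, with $\zeta$ an independent standard normal. It is continuous and satisfies the same bound. It is also positive on positive definite matrices, so the limit of $x^{2\alpha}\,\mathbb P(w^\top X>x)$ is finite and positive. ∎
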